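\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}

\DeclareMathOperator{\Rank}{rank}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\rev}[1]{\overleftarrow{#1}}

\begin{document}
\begin{frontmatter}

\title{Short Proofs of the Link between Backward- and Forward-Flatness and of the Resulting Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Schrotshamer, Kolar and Sch\"oberl have shown that a submersive discrete-time system with independent inputs is backward-flat around an equilibrium if and only if an associated system is forward-flat. We prove this, together with its version for general flatness, by a mere renaming of coordinates. Their test for backward-flatness also relies on two earlier theorems, which were obtained by repeatedly decomposing the system. Under the usual constant-dimension assumptions, we replace these decompositions by one induction and one dimension count. The proof of the whole test then requires no previous result on flatness.
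\end{abstract}

\end{frontmatter}

\section{Introduction}
Flatness in the sense of \cite{FLMR95} means that the solutions of a control system are parameterized by a freely assignable output. In discrete time, the parameterization involves shifts, and it matters which shifts are admitted. Forward-shifts alone lead to forward-flatness (see e.g. \cite{SA04}). Backward-shifts were added by \cite{GM20} and \cite{DKS22}, and the backward-flat systems, which need no forward-shifts, were singled out in \cite{SKS25}.

The main theorem of \cite{SKS26} states that a system is flat exactly when a time-reversed system, called the associated system, is flat, and that passing to this system exchanges forward- and backward-flatness. It is proved there by deriving a correspondence of trajectories, transporting the flat output and its parameterization along it, and rearranging the resulting identities. A test for backward-flatness then follows from two cited theorems: the test for forward-flatness of \cite{KDS23}, and the existence of a forward-flat output depending only on the state, shown in \cite{KSD21}.\\
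Most of the work lies in these two theorems. They are proved by splitting off a subsystem, eliminating its redundant inputs, and repeating the procedure. The dual test of \cite{KSS24} and the approach of \cite{SL23} also proceed through subsystems. The recent direct test for backward-flatness of \cite{KSS26} avoids the associated system, but is again derived from repeated decompositions.

In this contribution, we shorten both parts of the argument. The idea of reversing time is that of \cite{SKS26}. We observe that the associated system is obtained by reading the usual list of coordinates from right to left, and that flatness has a description which is symmetric under this reflection. All equivalences of the main theorem then follow at once, without computation. For the test, we work with a single system and never form a subsystem. Necessity follows by applying a device of \cite{KSD21} to the shifts of every order, and sufficiency by counting dimensions in one chain of distributions.\\
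All results are local around an equilibrium of a submersive system with independent inputs. The main theorem needs no further assumption. The test needs the constant-dimension assumption (R1) of Section~\ref{sec:sequence}, and the special form of the flat output needs a second one, (R2). Beyond elementary calculus and linear algebra, we use only the rank theorem and the Frobenius theorem.

Section~\ref{sec:two} contains the definitions. The main theorem is proved in Section~\ref{sec:three}, and the test is proved and illustrated in Section~\ref{sec:four}.

\paragraph*{Notation}
A subscript $[i]$ with $i\in\mathbb{Z}$ denotes the $i$-fold shift. For an $m$-tuple $y$ and multi-indices $S=(s_j)$, $T=(t_j)$, the list $y_{[S,T]}$ consists of the $y^j_{[i]}$ with $s_j\le i\le t_j$, ordered for each $j$ by increasing $i$. It may be empty. The same list ordered by decreasing $i$ is written $\rev{y}_{[S,T]}$. An integer in place of a multi-index applies to all components.

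\section{Discrete-Time Systems and Flatness}\label{sec:two}

\subsection{Shift Operators and Flat Outputs}
Let
\begin{equation}\label{eq:sys}
x^+=f(x,u)\,,\qquad \dim(x)=n\,,\quad\dim(u)=m
\end{equation}
be a smooth system with $\Rank(\partial_{(x,u)}f)=n$ and $\Rank(\partial_uf)=m$ near an equilibrium $(x_0,u_0)$. Choose $m$ functions $g$ such that
\begin{equation}\label{eq:ext}
x^+=f(x,u)\,,\qquad\zeta=g(x,u)
\end{equation}
is a local diffeomorphism. Write its inverse as $x=\psi_x(x^+,\zeta)$, $u=\psi_u(x^+,\zeta)$, and let $\zeta_0=g(x_0,u_0)$.

Following \cite{DKS22}, we describe a trajectory by the coordinates
\begin{equation}\label{eq:coord}
(\ldots,\zeta_{[-2]},\zeta_{[-1]},\;x,\;u,u_{[1]},\ldots)\,.
\end{equation}
Functions are smooth, depend on finitely many coordinates, and are considered near $(\ldots,\zeta_0,x_0,u_0,\ldots)$. The forward-shift $\delta$ is the substitution
\begin{equation}\label{eq:delta}
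x\mapsto f(x,u)\,,\qquad\zeta_{[-1]}\mapsto g(x,u)
\end{equation}
which raises the index of every other coordinate by one. Its inverse $\delta^{-1}$ is the substitution
\begin{equation}\label{eq:deltainv}
x\mapsto\psi_x(x,\zeta_{[-1]})\,,\qquad u\mapsto\psi_u(x,\zeta_{[-1]})
\end{equation}
which lowers the index of every other coordinate by one. If \eqref{eq:coord} refers to the time step $k$, then $h_{[l]}=\delta^l(h)$ is the value of a function $h$ at the time step $k+l$.

\begin{defn}\label{def:flat}
An $m$-tuple
\begin{equation}\label{eq:output}
y=\varphi(\zeta_{[-Q_1,-1]},x,u,u_{[1,Q_2]})
\end{equation}
is a flat output if there are functions $F_x$, $F_u$ with
\begin{equation}\label{eq:param}
x=F_x(y_{[-R_1,R_2-1]})\,,\qquad u=F_u(y_{[-R_1,R_2]})\,,
\end{equation}
where $Q_1,Q_2,R_1,R_2$ are nonnegative multi-indices. It is a forward-flat output if one can take $Q_1=R_1=0$, and a backward-flat output if one can take $Q_2=R_2=0$. The system is flat, forward-flat, or backward-flat if it has an output of the respective kind.
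\end{defn}

These are the three notions used in \cite{SKS26}. For a family $H$ of functions, let $\langle H\rangle$ be the set of all smooth functions of finitely many members of $H$. Since $\delta$ is a substitution, $\delta\langle H\rangle=\langle\delta H\rangle$. Let $\A$ be the set of all functions of \eqref{eq:coord}, and let
\begin{equation*}
\A_-=\langle\ldots,\zeta_{[-2]},\zeta_{[-1]},x\rangle\,,\quad
\A_+=\langle x,u,u_{[1]},\ldots\rangle
\end{equation*}
be the functions of the left and the right half of this list.

\begin{lem}\label{lem:halves}
An $m$-tuple $y$ of functions is
\begin{align*}
\text{a flat output}&\iff\langle y_{[i]}:i\in\mathbb{Z}\rangle=\A\,,\\
\text{a forward-flat output}&\iff\langle y_{[i]}:i\ge0\rangle=\A_+\,,\\
\text{a backward-flat output}&\iff\langle y_{[i]}:i<0\rangle=\A_-\,.
\end{align*}
\end{lem}
\begin{pf}
Let $w=(x,u)$. By \eqref{eq:ext}, $\langle w_{[i]}\rangle=\langle x_{[i+1]},\zeta_{[i]}\rangle$ for all $i$. Hence the $w_{[i]}$ with $i\in\mathbb{Z}$, $i\ge0$, and $i<0$ generate $\A$, $\A_+$, and $\A_-$, respectively. The three conditions thus say that $y$ and $w$ are functions of each other's shifts of arbitrary, nonnegative, and (after applying $\delta$) nonpositive order. This is Definition~\ref{def:flat}. Its requirement that $F_x$ be free of $y_{[R_2]}$ is met in the first two cases by increasing $R_2$, and in the third because $x\in\A_-$.
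\end{pf}

\subsection{A Sequence of Distributions}\label{sec:sequence}
This subsection is needed only for Section~\ref{sec:four}. We regard $f$ and $\pi(x,u)=x$ as maps $\mathcal{X}\times\mathcal{U}\to\mathcal{X}$. A locally defined vector field $\xi$ on $\mathcal{X}\times\mathcal{U}$ is projectable if $f_*\xi=a\circ f$ for a vector field $a$ on $\mathcal{X}$, its pushforward. The following sequence is due to \cite{KDS23}.

\begin{alg}\label{alg:seq}
Set $\Delta_0=0$, and for $k\ge0$ let
\begin{enumerate}
\item[1.] $E_k=\pi_*^{-1}(\Delta_k)$,
\item[2.] $D_k$ be the span of all projectable vector fields in $E_k$, i.e., its largest projectable subdistribution,
\item[3.] $\Delta_{k+1}=f_*(D_k)$.
\end{enumerate}
\end{alg}

We distinguish two assumptions, each for all $k$ and near the equilibrium.
\begin{enumerate}
\item[(R1)] $D_k$ and $\Delta_k$ have constant dimension.
\item[(R2)] The pointwise image $f_*(E_k)$ has constant dimension.
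\end{enumerate}
The first is the standing assumption of \cite{KDS23}. The second says that the subsystems in that paper have input Jacobians of constant rank, as is used there to eliminate redundant inputs.

Under (R1), the three sequences are increasing, because $\Delta_0\subseteq\Delta_1$ and every step preserves inclusions. They are therefore stationary from the first $\bar k$ with $\dim(E_{\bar k})=\dim(E_{\bar k-1})$. They are also involutive, by induction. Indeed, if $\Delta_k$ is involutive, then so is $E_k$. The Lie bracket of two projectable vector fields in $E_k$ is then a projectable vector field in $E_k$, and its pushforward is the bracket of their pushforwards. Thus $D_k$ and $\Delta_{k+1}$ are involutive.

We use two standard local facts (see e.g. \cite{Lee12}). By the Frobenius theorem, an involutive distribution of constant dimension equals $\ker\dif q$ for some tuple $q$ of functions. By the rank theorem, if $\ker\dif q$ has constant dimension, then every function whose differential vanishes on it lies in $\langle q\rangle$.

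\section{Flatness of the Associated System}\label{sec:three}
The associated system of \eqref{eq:ext} is
\begin{equation}\label{eq:assoc}
z^+=\psi_x(z,v)\,,\qquad\eta=\psi_u(z,v)
\end{equation}
with state $z$, input $v$, and equilibrium $(x_0,\zeta_0)$. It is again of the form \eqref{eq:ext}. Its inputs are independent, since $(z,v)\mapsto(\psi_x(z,v),z)$ is the immersion $(x,u)\mapsto(x,f(x,u))$ composed with the diffeomorphism $(\psi_x,\psi_u)$. Shifts of $v$, $\eta$, and $\hat y$ refer to the forward-shift $\hat\delta$ of \eqref{eq:assoc}.

The next statement combines the results of Section~3 of \cite{SKS26}.

\begin{thm}\label{thm:main}
The system \eqref{eq:ext} is flat, forward-flat, or backward-flat if and only if \eqref{eq:assoc} is flat, backward-flat, or forward-flat, respectively. In each case, the outputs of the respective kinds correspond one-to-one. The output \eqref{eq:output} with the parameterization \eqref{eq:param} corresponds to
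\begin{equation}\label{eq:formulas}
\begin{aligned}
\hat y&=\varphi\big(\rev{v}_{[1,Q_1]},\psi_x(z,v),\psi_u(z,v),\rev{\eta}_{[-Q_2,-1]}\big)\,,\\
z&=F_x\big(\rev{\hat y}_{[-R_2,R_1-1]}\big)\,,\\
v&=g\big(F_x(\rev{\hat y}_{[1-R_2,R_1]}),F_u(\rev{\hat y}_{[-R_2,R_1]})\big)\,.
\end{aligned}
\end{equation}
For every fixed $k$, the trajectories correspond one-to-one via
\begin{equation}\label{eq:traj}
\begin{aligned}
x(k+l)&=z(k-l+1)\,,\\
(u,\zeta,y)(k+l)&=(\eta,v,\hat y)(k-l)\,,\qquad l\in\mathbb{Z}\,.
\end{aligned}
\end{equation}
\end{thm}

\begin{pf}
Read the list \eqref{eq:coord} from right to left and call its entries $(\ldots,\eta_{[-2]},\eta_{[-1]},z,v,v_{[1]},\ldots)$, that is,
\begin{equation*}
z=x\,,\quad v_{[i]}=\zeta_{[-1-i]}\,,\quad\eta_{[-1-i]}=u_{[i]}\,,\quad i\ge0\,.
\end{equation*}
In these names, \eqref{eq:deltainv} reads $z\mapsto\psi_x(z,v)$, $\eta_{[-1]}\mapsto\psi_u(z,v)$, with every other index raised by one. This is the rule \eqref{eq:delta} for the system \eqref{eq:assoc}. So both systems have the same functions $\A$, the halves $\A_+$ and $\A_-$ are exchanged, and $\hat\delta=\delta^{-1}$.

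Pair every $m$-tuple $y$ with $\hat y=\delta^{-1}(y)$. Then
\begin{equation*}
\hat y_{[i]}=y_{[-1-i]}\,,\qquad i\in\mathbb{Z}\,.
\end{equation*}
The reflection $i\mapsto-1-i$ exchanges $i\ge0$ and $i<0$. Hence the conditions of Lemma~\ref{lem:halves} for $\hat y$ are those for $y$, with the last two exchanged. This proves all the equivalences.

The formulas \eqref{eq:formulas} are $\hat y=\delta^{-1}(\varphi)$, $x=F_x$, and $\zeta_{[-1]}=\delta^{-1}(g(F_x,F_u))$ in the new names. Finally, let a point \eqref{eq:coord} describe a trajectory of \eqref{eq:ext} at the time step $k$, and one of \eqref{eq:assoc} at the time step $k+1$. Applying $\delta^l=\hat\delta^{-l}$ to $x=z$ and $(u,\zeta,y)=\hat\delta^{-1}(\eta,v,\hat y)$ gives \eqref{eq:traj}.
\end{pf}

\begin{rem}
In \cite{SKS26} and \cite{KSS26}, the state of the reversed system corresponds to $f(x,u)$. Taking $x$ instead, one time step earlier, is what turns the coordinate transformation into a renaming.
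\end{rem}

\section{The Test for Backward-Flatness}\label{sec:four}

\subsection{Forward-Flatness without Decompositions}
By Theorem~\ref{thm:main}, it remains to decide forward-flatness. The criterion below is due to \cite{KDS23}, and the existence of an output depending only on the state to \cite{KSD21}. We prove both directly, keeping track of the order of the shifts.

\begin{thm}\label{thm:forward}
Assume (R1), and let $r\ge1$. The system \eqref{eq:sys} has a forward-flat output with $R_2\le r$ if and only if $\dim(\Delta_r)=n$. If (R2) holds as well, this output can be chosen as a function of $x$ alone.
\end{thm}

\begin{pf}
\emph{Necessity.} Let $y$ be such an output. We first check that the differentials $\dif y^j_{[i]}$, $i\ge0$, are linearly independent. At the equilibrium, the rule $s\cdot\dif h=\dif(\delta h)$ makes the differentials of functions a module over $\mathbb{R}[s]$. The submodule generated by the $m$ elements $\dif y^j$ contains the $m$ elements $\dif u^j$, which are independent over $\mathbb{R}[s]$. It therefore has rank $m$, so the $\dif y^j$ are independent over $\mathbb{R}[s]$ too. This gives the independence at the equilibrium, and for $i\le r$ also nearby.

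By \eqref{eq:param},
\begin{equation*}
\dif x=\sum_{i=0}^{r}A_i\,\dif y_{[i]}\,,\quad
\dif u=\sum_{i=0}^{r}B_i\,\dif y_{[i]}\,,\quad A_r=0\,,
\end{equation*}
with Jacobian matrices $A_i$, $B_i$ that we regard as functions of $(x,u,u_{[1]},\ldots)$. Comparing the coefficients of $\dif y_{[i]}$ in $\dif(\delta x)=\dif f$ yields
\begin{equation}\label{eq:key}
\delta(A_{i-1})=\partial_xf\,A_i+\partial_uf\,B_i\,,\qquad1\le i\le r\,.
\end{equation}
We claim that, for $0\le k\le r$, the columns of $A_{r-k}$ lie in $\Delta_k$ at the point $x$. For $k=0$ this is trivial. Suppose it holds for some $k<r$, and let $i=r-k$. Fix $(u_{[1]},u_{[2]},\ldots)$ at any value $c$ near $(u_0,u_0,\ldots)$. The columns of $A_i$, stacked on those of $B_i$, are then vector fields in $E_k$. The left-hand side of \eqref{eq:key} becomes $A_{i-1}(f(x,u),c)$. So these vector fields are projectable, and their pushforwards, the columns of $A_{i-1}(\,\cdot\,,c)$, lie in $\Delta_{k+1}$. As $f$ is open and $c$ is arbitrary, this is the claim for $k+1$.

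Thus all columns of $A_0,\ldots,A_{r-1}$ lie in $\Delta_r$. They span an $n$-dimensional space, since the $n$ components of $\dif x$ are independent. Hence $\dim(\Delta_r)=n$.

\emph{Sufficiency.} Let $\dim(\Delta_r)=n$ and set
\begin{equation*}
N_k=D_k\cap f_*^{-1}(\Delta_k)\,.
\end{equation*}
Since $f_*$ is injective on $E_0$, we have $N_0=0$. Since $f$ is a submersion, $N_r=D_r=E_r$ is the whole tangent bundle. Together with $f_*(D_{k-1})=\Delta_k$, this gives a chain
\begin{equation}\label{eq:chain}
0=N_0\subseteq D_0\subseteq N_1\subseteq\cdots\subseteq D_{r-1}\subseteq N_r
\end{equation}
ending in dimension $n+m$. As $f_*$ maps $D_k$ onto $\Delta_{k+1}\supseteq\Delta_k$,
\begin{equation*}
\dim(D_k)-\dim(N_k)=\dim(\Delta_{k+1})-\dim(\Delta_k)\,.
\end{equation*}
So the $N_k$ have constant dimension, and the steps $N_k\subseteq D_k$ of \eqref{eq:chain} account for $n$ dimensions in total. The steps $D_{k-1}\subseteq N_k$ account for the remaining $m$.

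Choose tuples $q_k(x,u)$ and $h_k(x)$ with $\ker\dif q_k=D_k$ and $\ker\dif h_k=\Delta_k$, where $h_0=x$ and $q_r$, $h_r$ are empty. On $\mathcal{X}\times\mathcal{U}$, the kernel of $\dif h_k$ is $E_k\supseteq D_k$. Therefore
\begin{equation}\label{eq:hq}
h_k\in\langle q_k\rangle\,,\qquad N_k=\ker\dif(q_k,\delta h_k)\,.
\end{equation}
For $1\le k\le r$, select $\dim(N_k)-\dim(D_{k-1})$ components $\varphi_k$ of $q_{k-1}$ whose differentials are independent on $N_k$. Then $y=(\varphi_r,\ldots,\varphi_1)$ has exactly $m$ components. Moreover, $\ker\dif(\varphi_k,q_k,\delta h_k)=D_{k-1}$, so the rank theorem and \eqref{eq:hq} give
\begin{equation*}
q_{k-1}\in\langle\varphi_k,q_k,\delta q_k\rangle\,.
\end{equation*}
Descending from $k=r$, we find $q_{k-1}\in\langle y_{[0,r-k]}\rangle$. In particular, $x=h_0\in\langle y_{[0,r-1]}\rangle$. Since $\Rank(\partial_uf)=m$, also $u\in\langle x,\delta x\rangle\subseteq\langle y_{[0,r]}\rangle$. Thus $y$ is a forward-flat output with $R_2\le r$.

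\emph{Dependence on $x$ alone.} Under (R2), $E_{k-1}\cap\ker f_*$ has constant dimension. It is thus spanned by vector fields with pushforward zero, and lies in $D_{k-1}$. Since $f_*(N_k)\subseteq\Delta_k=f_*(D_{k-1})$, it follows that $N_k\cap E_{k-1}=D_{k-1}$. So $\dif h_{k-1}$ and $\dif q_{k-1}$ have the same kernel on $N_k$, and $\varphi_k$ can be selected from $h_{k-1}(x)$ instead of $q_{k-1}$.
\end{pf}

\begin{rem}
Fixing the forward-shifts of $u$ in \eqref{eq:key} is the idea behind Theorem~6 of \cite{KSD21}.\footnote{Statement numbers refer to the arXiv versions.} There it is used for the highest shift only, to split off one subsystem. Using it for every $i$ is what makes the subsystems unnecessary. The $N_k$ occur implicitly in Lemma~10 of \cite{KDS23}, and the $\varphi_k$ take the place of the redundant inputs eliminated there. A bound on the order of the shifts in terms of the length of the sequence is also given, for backward-flatness, in \cite{KSS26}.
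\end{rem}

\subsection{Application to the Associated System}
We now obtain the test of \cite{SKS26}.

\begin{cor}\label{cor:test}
Apply Algorithm~\ref{alg:seq} to the associated system \eqref{eq:assoc}, and assume that it meets (R1). Then \eqref{eq:sys} is backward-flat if and only if $\dim(E_{\bar k-1})=n+m$. If this is the case and \eqref{eq:assoc} also meets (R2), then \eqref{eq:sys} has a backward-flat output of the form $y=\hat\varphi(f(x,u))$.
\end{cor}
\begin{pf}
The condition says that $\dim(\Delta_r)=n$ for some $r$. By Theorem~\ref{thm:forward}, this means that \eqref{eq:assoc} is forward-flat, and by Theorem~\ref{thm:main} that \eqref{eq:sys} is backward-flat. Under (R2) we can take $\hat y=\hat\varphi(z)$. With $z=x$, this corresponds to $y=\delta(\hat y)=\hat\varphi(f(x,u))$.
\end{pf}

\begin{exmp}
The example of \cite{SKS26} is
\begin{equation*}
x^+=(x^4,\;u^2,\;x^3+x^2x^4+x^1u^2,\;u^1)
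\end{equation*}
with $\zeta=(x^1,x^2)$, where superscripts number the components. We consider it near $x_0=(1,0,0,1)$, $u_0=(1,0)$. For the associated system
\begin{equation*}
z^+=(v^1,\;v^2,\;z^3-z^1v^2-z^2v^1,\;z^1)
\end{equation*}
one finds $D_0=\mathrm{span}\{\partial_{v^2}\}$, $D_1=E_1$, $D_2=E_2$, and $\dim(\Delta_3)=4$, with
\begin{equation*}
h_1=(z^1,\,z^4,\,z^3+z^2z^4)\,,\qquad h_2=z^4\,.
\end{equation*}
The dimensions along \eqref{eq:chain} are $0,1,1,3,4,5,6$. So $\varphi_1$ is empty, while $\varphi_2$ and $\varphi_3$ have one component each. We get $\varphi_3=z^4$ from $h_2$. The only component of $h_1$ whose differential does not vanish on $N_2=\ker\dif(z^4,z^1)$ is $\varphi_2=z^3+z^2z^4$. Composing with $f$ recovers the backward-flat output
\begin{equation*}
y=\big(u^1,\;x^3+x^2x^4+u^2(x^1+u^1)\big)
\end{equation*}
of that paper, with no transformation into a triangular form.
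\end{exmp}

\section{Conclusion}
A system and its associated system share one set of functions, on which their shift operators are mutually inverse. This observation proves the local equivalence theorem of \cite{SKS26}, including the formulas for the flat output and its parameterization. Under (R1), the test built on this theorem follows from the identity \eqref{eq:key} and the chain \eqref{eq:chain}. If (R2) holds too, the same chain provides a backward-flat output that depends only on $x$ and $u$. Equilibria at which (R1) fails are covered by Theorem~\ref{thm:main}, but, as in the earlier work, not by the test.

\end{document}
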